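\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theo}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Match the Graph on One Subspace: A Short Proof That
Stacked Linear GNNs Need Not Accumulate Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A stacked graph neural network trains its modules greedily, so a later
module might spoil the features learned by an earlier one. The main
theorem of Zhang, Zhu and Li says that a linear module $H=PXW$ with a
sufficiently accurate input can reconstruct the graph matrix $P$ at least
as well as that input does. We give a simpler proof. The weights are chosen
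so that $HH^T$ is a Nystr\"om approximation of $P$. Three of the four
blocks of the residual then vanish, and the triangle inequality bounds the
fourth. The proof needs no auxiliary lemma, no case distinction on the rank
and no assumption on eigenspaces. One further scalar identity gives the
optimal threshold for the input error. For modules that reduce the rank,
the original condition on the discarded singular values lacks a factor of
the input error. We restore this factor and show by a $2\times2$ example
that the theorem is false without it.
\end{abstract}}

\maketitle

\section{Introduction}

Graph neural networks (GNNs) such as the graph convolutional network (GCN)
\cite{GCN} mix the features of neighboring nodes in every layer. The output
at one node therefore depends on a neighborhood that grows with the depth,
which makes mini-batch training expensive. The stacked GNN (SGNN) of Zhang,
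Zhu and Li \cite{SGNN} avoids this cost by cutting the network into shallow
modules, each with its own loss.

Stacking raises the question of whether an additional module can make a
good representation worse. A module has to multiply its input by the graph
matrix, so in general it cannot pass that input on unchanged. Theorem~4.1
of \cite{SGNN} addresses this for linear modules trained to reconstruct the
graph: if the input error and the discarded singular values are small, then
some choice of weights does not increase the error. The proof in
\cite{SGNN}, which is the only one we know of, builds the weights from the
input alone and expands the output in powers of the input error.

We let the weights depend on the graph as well, so that the reconstruction
is \textit{exact on the leading singular subspace of the input}. This has
three consequences.
\textbf{(1)} The theorem follows from one block multiplication and one
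estimate, with better constants and without its eigenspace assumption.
\textbf{(2)} The same weights give a sharper bound. For a module that does
not reduce the rank, the angle condition of \cite{SGNN} disappears, and the
result can be iterated to any depth.
\textbf{(3)} Two examples show that the thresholds in this bound cannot be
enlarged by any constant factor. The first also shows that one constant in
\cite{SGNN} has to be corrected.

\section{Background}

\textbf{Linear Graph Auto-Encoders:}
A graph auto-encoder \cite{GAE} reconstructs a graph from inner products of
node embeddings. Salha \textit{et al.} \cite{Salha} found that one linear
layer is often a competitive encoder. Klepper and von Luxburg
\cite{Klepper} studied the outputs available to such a layer. They noted
that these depend on the features only through their column space, a fact
that we also use.

\textbf{Nystr\"om Approximation:}
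The Nystr\"om method \cite{WS,GM} approximates a positive semidefinite
matrix $P$ by $P\Omega(\Omega^TP\Omega)^\dag\Omega^TP$ for a test matrix
$\Omega$. It is well known that the residual is a Schur complement
\cite{MT}. The block factorization used below can be found, for instance,
in \cite[Sec.~2.2.2]{NT}, and the same block completion underlies the
orthographic retraction onto matrices of fixed rank \cite{AM}. Perturbation
bounds for Schur complements are given in \cite{Higham,Stewart}, and for
the related CUR decompositions in \cite{HH}. If $P$ is indefinite, as graph
matrices often are, the method can fail because $\Omega^TP\Omega$ may be
nearly singular \cite{NP,CNNP}. \textit{In our setting, the accuracy of the
input makes this matrix positive definite.}

\textbf{Connections to the Existing Proof:}
The problem, the angle parameter $\delta$ and the half-angle identity
(\ref{eq_angle}) come from \cite{SGNN}, and the Nystr\"om construction is
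classical. \textit{What we add is the use of that construction as the
weights of a module, together with the resulting bounds and examples.} Both
borrowed identities are derived where they are needed.

\section{Proposed Method}\label{section_method}

The argument is organized around two questions.
\begin{itemize}
\item[Q1:] \textit{Which weights make the residual easy to write down?}
\item[Q2:] \textit{When is that residual no larger than the input error?}
\end{itemize}
This section deals with Q1, and Section~\ref{section_theo} with Q2.

\subsection{Preliminary}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm
and inner product. The graph matrix $P\in\mathbb R^{n\times n}$ is
symmetric, as in the proofs of \cite{SGNN}, and may be indefinite. A linear
module of width $k\ge1$ maps an input $X\in\mathbb R^{n\times d}$ to
\[
H=PXW,\qquad W\in\mathbb R^{d\times k},
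\]
and its loss is $\|P-HH^T\|$. The residual and the error of the input are
\[
E=P-XX^T,\qquad \varepsilon=\|E\|.
\]
If $X=0$, every $W$ has loss $\varepsilon$, so we assume $X\ne0$.

Fix an orthogonal matrix $U$ with
$U^TXX^TU=\diag(\sigma_1^2,\dots,\sigma_n^2)$, where
$\sigma_1\ge\dots\ge\sigma_n\ge0$, and set $\sigma_{n+1}=0$. Let
$o=\min(\rank X,k)$, so that $\sigma_o>0$, and let $U_o$ consist of the
first $o$ columns of $U$. The discarded singular values are measured by
\[
\sigma_*=\sigma_{o+1},\qquad
\tau=\Big(\sum_{i>o}\sigma_i^4\Big)^{1/2}\le\sqrt{n-o}\,\sigma_*^2 .
\]
Both quantities vanish when $\rank X\le k$.

\subsection{Nystr\"om Weights}

The product $XW$ can be any matrix whose columns lie in the column space of
$X$. When $K=U_o^TPU_o$ is positive definite, we take
\[
XW=U_oK^{-1/2},
\]
padded with zero columns if $o<k$. Then $HH^T=PU_oK^{-1}U_o^TP$, and hence
\[
(P-HH^T)U_o=0 .
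\]
By symmetry, \textit{the residual has only one nonzero block in the basis
$U$}.

The weights of \cite{SGNN} amount to using $U_o^TXX^TU_o$ in place of $K$.
That choice leaves error terms in all four blocks.
Table~\ref{table_compare} compares the two arguments.

\begin{table}[t]
\centering
\caption{The original proof and the present one.}
\label{table_compare}
\setlength{\tabcolsep}{1.2mm}
\begin{tabular}{lcc}
\toprule
 & \cite{SGNN} & This paper\\
\midrule
Normalizing matrix & $U_o^TXX^TU_o$ & $U_o^TPU_o$\\
Residual blocks to control & 4 & 1\\
Cases for the rank & 2 & 1\\
Commutation lemma & used & not used\\
Condition when $\tau=0$
 & $\varepsilon\le\delta\sigma_o^2/(2\sqrt o)$
 & $\varepsilon<\sigma_o^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}\label{section_theo}

We begin with the two notions in terms of which \cite{SGNN} states its
results.

\begin{definition}
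Let $Q=U_oU_o^T-I/2$. Let $\theta_*\in[0,\pi]$ be the angle between $EQ$
and $QE$, and define $\delta\in[0,1]$ from it:
\[
\cos\theta_*=\frac{\langle EQ,QE\rangle}{\|EQ\|\,\|QE\|},\qquad
\delta=1-\cos\frac{\theta_*}{2}.
\]
If $E=0$, we put $\theta_*=0$.
\end{definition}

\begin{assumption}\label{assumption}
The matrices $XX^T$ and $E$ have no common orthonormal eigenbasis.
\end{assumption}

Theorem~4.1 of \cite{SGNN} asserts that a loss of at most $\varepsilon$ is
attainable under Assumption~\ref{assumption}, provided that
$\varepsilon\le\mathcal O(\delta)$ and
$\sigma_*\le\mathcal O(\sqrt\delta)$.\footnote{Its hypothesis is printed as
$\|P-HH^T\|=\varepsilon$. The proof there shows that
$\|P-XX^T\|=\varepsilon$ is meant.}
We prove it with explicit constants and without the assumption.

\begin{theo}\label{theo_main}
If $\varepsilon\le\delta\sigma_o^2/2$ and $\tau\le\delta\varepsilon/2$,
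then some $W\in\mathbb R^{d\times k}$ satisfies
$\|P-HH^T\|\le\varepsilon$.
\end{theo}

The condition on $\tau$ is automatic if $\rank X\le k$. Otherwise it holds
whenever
\[
\sigma_*\le C\sqrt\delta,\qquad
C=\Big(\frac{\varepsilon}{2\sqrt{n-o}}\Big)^{1/2}.
\]

\textbf{Remark on the constants:}
The proof in \cite{SGNN} bounds the loss by
\[
(1-\delta)\varepsilon+\sqrt o\,\frac{\varepsilon^2}{\sigma_o^2}
+\sqrt{n-o}\,\sigma_*^2 .
\]
It makes the middle term at most $\delta\varepsilon/2$ by requiring
$\varepsilon\le\delta\sigma_o^2/(2\sqrt o)$, which implies our first
condition. It then requires the last term to be at most $\delta/2$, whereas
the argument needs $\delta\varepsilon/2$. The repaired requirement implies
our second condition, so Theorem~\ref{theo_main} contains the repaired
theorem in full. \textit{No proof can avoid this repair}: for $\rank X>k$,
Section~\ref{section_tail} refutes the statement with the printed
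constants, and with any positive constants depending only on $n$, $d$, $k$
and $\sigma_o$.

The case in which the assumption fails is Theorem~4.2 of \cite{SGNN}. It
follows from the same choice of weights, made one coordinate at a time.

\begin{theo}\label{theo_commute}
If Assumption~\ref{assumption} fails, then some
$W\in\mathbb R^{d\times k}$ satisfies $\|P-HH^T\|\le\varepsilon+\tau$.
\end{theo}

The weights used for Theorem~\ref{theo_main} in fact obey a stronger bound.

\begin{theo}\label{theo_sharp}
If $\varepsilon<\sigma_o^2$, then some $W\in\mathbb R^{d\times k}$
satisfies
\[
\|P-HH^T\|\le
\varepsilon-\Big(1-\frac{\varepsilon}{\sigma_o^2}\Big)\delta\varepsilon+\tau .
\]
\end{theo}

In this range the error does not grow if
$\tau\le(1-\varepsilon/\sigma_o^2)\delta\varepsilon$, and it decreases if
that inequality is strict. In particular, \textit{for $\rank X\le k$ the
single condition $\varepsilon<\sigma_o^2$ suffices}. No angle has to be
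controlled from one module to the next, so we obtain a statement about the
whole stack.

\begin{corollary}\label{coro_depth}
Consider $L$ linear modules $H_t=PH_{t-1}W_t$ of width $k\le n$, with
losses $\mathcal L_t=\|P-H_tH_t^T\|$. Suppose that
$\mathcal L_1<\lambda_k(P)/2$, where $\lambda_k$ denotes the $k$-th largest
eigenvalue. Then $W_2,\dots,W_L$ can be chosen successively so that
$\mathcal L_1\ge\mathcal L_2\ge\dots\ge\mathcal L_L$.
\end{corollary}

Section~\ref{section_proofs} contains the proofs.

\section{Examples}

We test each of the two hypotheses on an example with $n=2$ and $k=1$. The
proofs do not depend on this section.

\subsection{Size of the Discarded Singular Values}\label{section_tail}

Fix $\delta\in(0,1]$ and $\gamma>1$. For small $\varepsilon>0$, put
$c=(1-\delta)\varepsilon$, $b=\sqrt{(\varepsilon^2-c^2)/2}$ and
$m=\gamma\delta\varepsilon+c<1$. Take
\[
X=\begin{bmatrix}1&0\\0&\sqrt{\gamma\delta\varepsilon}\end{bmatrix},\quad
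P=\begin{bmatrix}1&b\\b&m\end{bmatrix},\quad
E=\begin{bmatrix}0&b\\b&c\end{bmatrix}.
\]
Then $\|E\|=\varepsilon$, $\sigma_o=1$ and
$\tau=\sigma_*^2=\gamma\delta\varepsilon$. The angle parameter equals
$\delta$ by (\ref{eq_angle}). Assumption~\ref{assumption} holds because
$b\ne0$ and $XX^T$ is diagonal with distinct entries.

The smaller eigenvalue $\lambda$ of $P$ satisfies $\lambda\le m$ and
$(1-\lambda)(m-\lambda)=b^2$, so $\lambda\ge m-b^2/(1-m)$. Given any
$H\in\mathbb R^{2\times1}$, let $v$ be a unit vector orthogonal to it. Then
\[
\|P-HH^T\|\ge v^TPv\ge\lambda
\ge\varepsilon+(\gamma-1)\delta\varepsilon-\mathcal O(\varepsilon^2),
\]
which exceeds $\varepsilon$ once $\varepsilon$ is small.

As $\varepsilon\to0$ we also have $\sigma_*\to0$, while $\delta$,
$\sigma_o$ and the dimensions stay fixed. The conditions printed in
\cite{SGNN} are therefore eventually met, yet every $W$ increases the
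error. Since $\gamma>1$ was arbitrary, the threshold
$(1-\varepsilon/\sigma_o^2)\delta\varepsilon$ for $\tau$ is
\textit{asymptotically optimal for every $\delta>0$}.

\subsection{Size of the Input Error}

For $\mu>1$ and $b>0$, take
\[
X=\begin{bmatrix}1\\0\end{bmatrix},\qquad
P=\begin{bmatrix}1&b\\b&-\mu\end{bmatrix}.
\]
Here $\sigma_o=1$, $\tau=0$ and $\varepsilon^2=\mu^2+2b^2=\|P\|^2-1$. Every
output satisfies $HH^T=s\,uu^T$ with $s\ge0$ and
$u=(1,b)^T/\sqrt{1+b^2}$. Since
\[
r=u^TPu=1-\frac{(\mu-1)b^2}{1+b^2}<1,
\]
we get
\[
\|P-HH^T\|^2-\varepsilon^2=(1-s)^2+2s(1-r)>0 .
\]
The error thus increases for every $W$, although $\varepsilon/\sigma_o^2$
can be arbitrarily close to $1$. Hence \textit{the threshold $\sigma_o^2$
in Theorem~\ref{theo_sharp} cannot be replaced by a larger multiple of
$\sigma_o^2$}.

\section{Conclusion and Future Works}

A linear module with an accurate input can reproduce the graph matrix
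exactly on the leading singular subspace of that input. The remaining error
is a single Schur complement, and bounding it gives the theorem of
\cite{SGNN} together with its sharp thresholds. Like the original result,
ours concerns the existence of good weights and requires $P$ to be close to
a matrix of rank at most $k$. Nonlinear modules, and the weights actually
reached by stochastic training, remain to be studied.

\section{Proofs}\label{section_proofs}

\subsection{Proof of Theorem \ref{theo_main}}

\begin{proof}
Replacing $(P,X)$ by $(U^TPU,U^TX)$ replaces $H$ by $U^TH$ and preserves
all norms and angles. We may therefore assume that
\[
XX^T=\begin{bmatrix}S&0\\0&T\end{bmatrix},\qquad
E=\begin{bmatrix}E_1&B^T\\B&E_2\end{bmatrix},
\]
where $S\succeq\sigma_o^2I$ is $o\times o$, $\|T\|=\tau$ and
$Q=\frac12\diag(I,-I)$. Let $a,b,c$ be the norms of $E_1,B,E_2$, so that
$a^2+2b^2+c^2=\varepsilon^2$.

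Since $a\le\varepsilon<\sigma_o^2$, the upper left block $K=S+E_1$ of $P$
satisfies $K\succeq(\sigma_o^2-a)I\succ0$. The column space of $X$ contains
the first $o$ coordinate vectors, so there is a $W$ with
\[
XW=\begin{bmatrix}K^{-1/2}\\0\end{bmatrix},\qquad
H=PXW=\begin{bmatrix}K^{1/2}\\BK^{-1/2}\end{bmatrix},
\]
where we omit $k-o$ zero columns. Then
\[
P-HH^T=\begin{bmatrix}0&0\\0&T+E_2-BK^{-1}B^T\end{bmatrix},
\]
and so
\begin{equation}\label{eq_schur}
\|P-HH^T\|\le\tau+c+\frac{b^2}{\sigma_o^2-a}.
\end{equation}

The matrices $EQ$ and $QE$ both have norm $\varepsilon/2$, because $2Q$ is
orthogonal. They meet at the angle $\theta_*$, and their sum is
$\diag(E_1,-E_2)$. Hence
\begin{equation}\label{eq_angle}
c\le\|\diag(E_1,-E_2)\|=\varepsilon\cos\frac{\theta_*}{2}
=(1-\delta)\varepsilon .
\end{equation}
Finally, $b^2\le\varepsilon^2/2$ and $\sigma_o^2-a\ge\sigma_o^2/2$, so
\[
\|P-HH^T\|\le\frac{\delta\varepsilon}{2}+(1-\delta)\varepsilon
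+\frac{\varepsilon^2}{\sigma_o^2}\le\varepsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theo_commute}}

\begin{proof}
Work in a common orthonormal eigenbasis, ordered so that
$XX^T=\diag(\sigma_i^2)$. Write $E=\diag(e_i)$ and $P=\diag(p_i)$, where
$p_i=\sigma_i^2+e_i$. If $i\le o$ and $p_i>0$, let the $i$-th column of
$XW$ be $p_i^{-1/2}$ times the $i$-th coordinate vector. Let all other
columns be zero. The residual $P-HH^T$ is then diagonal. For $i\le o$ its
entry is $\min(p_i,0)$, which has absolute value at most $|e_i|$. For $i>o$
its entry is $e_i+\sigma_i^2$. By the triangle inequality its norm is at
most $\varepsilon+\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{theo_sharp}}

\begin{proof}
The derivations of (\ref{eq_schur}) and (\ref{eq_angle}) used only
$\rho:=\varepsilon/\sigma_o^2<1$. From $a^2+2b^2+c^2=\varepsilon^2$ we
obtain
\[
(\varepsilon-a)(\varepsilon-c)-b^2=\tfrac12(\varepsilon-a-c)^2\ge0 .
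\]
Since $\varepsilon-a\le\rho(\sigma_o^2-a)$, the last term of
(\ref{eq_schur}) is at most $\rho(\varepsilon-c)$. Therefore
\[
\|P-HH^T\|\le\varepsilon-(1-\rho)(\varepsilon-c)+\tau ,
\]
and $\varepsilon-c\ge\delta\varepsilon$ by (\ref{eq_angle}).
\end{proof}

\subsection{Proof of Corollary \ref{coro_depth}}

\begin{proof}
Weyl's inequality \cite{HJ} gives
$|\lambda_k(M)-\lambda_k(N)|\le\|M-N\|$ for symmetric $M$ and $N$. If
$\mathcal L_t\le\mathcal L_1$, it follows that
\[
\lambda_k(H_tH_t^T)\ge\lambda_k(P)-\mathcal L_t>\mathcal L_t .
\]
Theorem~\ref{theo_sharp} thus applies to $X=H_t$ with $o=k$ and $\tau=0$,
and provides $W_{t+1}$ with $\mathcal L_{t+1}\le\mathcal L_t$. The claim
follows by induction on $t$.
\end{proof}

\end{document}
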